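# Characterizations of Inductive Inference by Sums of Refutation Times

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A scientist who reads an infinite stream of data may revise a verdict many times and still be right in the limit. Formal learning theory asks which questions can be settled in this way, given some background knowledge about the streams that can occur.

Gold [4] and Putnam [9] gave the answer for computable guessing about sets of numbers. Kelly [6] gave it for hypotheses about the data, over an arbitrary set $K$ of possible presentations. His central theorem says that a hypothesis is semi-detectable over $K$ exactly when it is $\Sigma_2$ relative to $K$. The hierarchy is the Borel hierarchy for unrestricted scientists (his Theorem 2.2) and the arithmetic hierarchy for computable ones (his Theorem 3).

The work lies in building a scientist from a $\Sigma_2$ definition. Such a definition lists countably many refutable alternatives, and the scientist must say "no" infinitely often just when all of them are refuted. Kelly moves a pointer along the list. Several later proofs track the least unrefuted alternative [1, 3, 10]. Landweber's form of the result [8] is usually proved by first putting the list into a normal form. The recursion-theoretic form, which goes back to Kreisel, Shoenfield and Wang [7], can be proved by coding finite sequences of witnesses.

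The proof given here uses only addition. Let $r_n$ be the stage at which the data first refute alternative $n$. The scientist says "no" at the stages

$$r_0,\qquad r_0+r_1,\qquad r_0+r_1+r_2,\qquad\dots$$

This list breaks off exactly when some alternative is never refuted.

Sections 2 and 3 prove both versions of the theorem in this way, with no restriction on $K$ and no appeal to earlier results. Section 4 obtains the characterizations of identifiability and detectability from the same sums. Section 5 compares the argument with its predecessors and records what it owes to them.

## 2. The Borel Characterization

Let $\omega^\omega$ and $\omega^*$ be the sets of infinite and of finite sequences of natural numbers. For a sequence $x$ of either kind, $\mathrm{lh}(x)$ is its length and $x[m]$ is its initial segment of length $m$. A *hypothesis* $P$ and the *background knowledge* $K$ are arbitrary subsets of $\omega^\omega$. A *scientist* is a function $\phi:\omega^*\to\{0,1\}$. The criteria of success are those of [6].

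> $\phi$ *converges to $i$ on $t$* $\iff$ $\phi(t[m])=i$ for all but finitely many $m$.
>
> $\phi$ *semi-detects $P$ over $K$* $\iff$ for each $t\in K$, $\phi$ converges to 1 on $t$ just in case $t\in P$.
>
> $\phi$ *detects $P$ over $K$* $\iff$ $\phi$ converges to 1 on each $t\in P\cap K$ and to 0 on each $t\in K-P$.

Call $P$ *[semi-]detectable over $K$* if some scientist [semi-]detects it over $K$.

Put $B^K_\sigma=\{t\in K: t\text{ extends }\sigma\}$. Unions of these sets are *open in $K$*, and their complements in $K$ are *closed in $K$*. The class $\Sigma_2^{B,K}$ consists of the countable unions of sets closed in $K$.

Now take any relation $S\subseteq\omega\times\omega^*$, and read $S(n,\sigma)$ as "$\sigma$ refutes $n$". For a finite or infinite sequence $x$, define the *refutation time*

$$r_n(x)=\min\{m\in\omega:\ 1\le m\le \mathrm{lh}(x)\text{ and }S(n,x[m])\},$$

with $\min\emptyset=\infty$. Put $s_k(x)=r_0(x)+\dots+r_k(x)$, and define the scientist $\phi_S$ by

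$$\phi_S(\sigma)=0\iff \mathrm{lh}(\sigma)=s_k(\sigma)\text{ for some }k.$$

**Lemma 2.1:** For every $t\in\omega^\omega$,

$$\phi_S\text{ converges to 1 on }t\iff r_n(t)=\infty\text{ for some }n.$$

*Proof:* Refutation times up to $m$ are the same for $t$ as for $t[m]$, and no term exceeds its sum, so

$$\text{if either }s_k(t)\text{ or }s_k(t[m])\text{ is at most }m,\text{ the two are equal.}\tag{$*$}$$

Hence the stages at which $\phi_S$ says 0 on $t$ are exactly the finite values among $s_0(t),s_1(t),\dots$. Since each $r_n(t)\ge1$, there are only finitely many such values just in case some $r_n(t)$ is $\infty$. ∎

**Theorem 2.2 (Kelly), Semi-Detectability over $K$:**

$$P\text{ is semi-detectable over }K\iff P\cap K\in\Sigma_2^{B,K}.$$

*Proof:* ⇒ If $\phi$ semi-detects $P$ over $K$, then

$$P\cap K=\bigcup_n\{t\in K:\ \forall m>n\ \ \phi(t[m])=1\}.$$

The $n$th set is closed in $K$, since its complement is the union of the $B^K_\sigma$ with $\mathrm{lh}(\sigma)>n$ and $\phi(\sigma)=0$.

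⇐ Let $P\cap K=\bigcup_n C_n$, with each $C_n$ closed in $K$. Let $S(n,\sigma)$ say that no member of $C_n$ extends $\sigma$. Because $C_n$ is closed, a presentation $t\in K$ belongs to $C_n$ just in case $r_n(t)=\infty$. By Lemma 2.1, $\phi_S$ semi-detects $P$ over $K$. ∎

**Example (Refutations out of Order):** Suppose that the refutation times on $t$ are $3,1,4,\infty,2,\dots$. Then $\phi_S$ says 0 at stages 3, 4 and 8, and says 1 at all other stages. Nothing that happens to the alternatives after the fourth has any effect.

## 3. The Arithmetic Characterization

Call $P$ *effectively [semi-]detectable over $K$* if some total recursive scientist [semi-]detects it over $K$.

Let $Q(t,\mathbf y)$ be a relation between a presentation and a possibly empty tuple of numbers. Then $Q\in\Sigma_2^{0,K}$ means that there is an oracle Turing machine $M$ such that, for all $t\in K$ and all $\mathbf y$,

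$$Q(t,\mathbf y)\iff\exists n\ [M^t(\mathbf y,n)\text{ does not halt}].$$

This is the definition in [6], with the block of existential quantifiers contracted to one. The machine has no access to $K$, and its behavior outside $K$ is unconstrained.

**Theorem 3.1 (Kelly), Effective Semi-Detectability over $K$:**

$$P\text{ is effectively semi-detectable over }K\iff P\cap K\in\Sigma_2^{0,K}.$$

*Proof:* ⇒ Given a total recursive semi-detector $\phi$, let $M^t(n)$ search for an $m>n$ with $\phi(t[m])=0$. For $t\in K$, one of these searches runs forever just in case $t\in P$.

⇐ Given $M$, let $S(n,\sigma)$ say that $M$, on input $n$ and with its queries answered from $\sigma$, halts within $\mathrm{lh}(\sigma)$ steps and makes no query beyond $\sigma$. A halting computation is finite, so $r_n(t)=\infty$ just in case $M^t(n)$ does not halt. By Lemma 2.1, $\phi_S$ semi-detects $P$ over $K$.

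Since $S$ is decidable, a bounded search finds $r_n(\sigma)$. Since $s_k(\sigma)>k$, only the sums with $k<\mathrm{lh}(\sigma)$ need to be examined. So $\phi_S$ is total recursive. ∎

This completes the proof of the main theorem in both versions.

## 4. Identifiability and Detectability

An identifier must produce a hypothesis rather than assess a given one. Let $R\subseteq\omega^\omega\times\omega$, and read $R(t,i)$ as "hypothesis $i$ is adequate for $t$". Write $R|K$ for $R\cap(K\times\omega)$, and put $R_i=\{t\in K:R(t,i)\}$.

> $R$ is an *adequacy relation for $K$* $\iff$ the sets $R_i$ cover $K$.
>
> $R'$ is a *simplification of $R$ in $K$* $\iff$ $R'\subseteq R$ and $R'$ is an adequacy relation for $K$.
>
> $\psi:\omega^*\to\omega$ *identifies $R$ over $K$* $\iff$ on each $t\in K$, $\psi$ converges to some $i$ with $R(t,i)$.

As in [6], an *effective* identifier need only be partial recursive. Part (a) below is Kelly's Theorem 5.2, and part (b) is its Borel counterpart.

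**Theorem 4.1, Identifiability over $K$:** Let $R$ be an adequacy relation for $K$.

(a) $R$ is effectively identifiable over $K$ $\iff$ some simplification $R'$ has $R'|K\in\Sigma_2^{0,K}$. The identifier can then be chosen total.

(b) $R$ is identifiable over $K$ $\iff$ some simplification $R'$ has $R'_i\in\Sigma_2^{B,K}$ for every $i$.

*Proof:* ⇒ Given an identifier $\psi$, define

$$R'(t,i)\iff t\in K\text{ and }\exists n\ \neg\exists m>n\ [\psi(t[m])\text{ is defined and differs from }i].$$

For $t\in K$, this holds exactly when $i$ is the limit of $\psi$ on $t$, so $R'$ is a simplification. The condition beginning with $\exists m$ is open in $t$. When $\psi$ is partial recursive, a dovetailed search halts just when that condition holds. So $R'$ has the required form in each case.

⇐ Fix a recursive bijection $\langle i,j\rangle$ from pairs to numbers. Form $S$ as in Theorem 3.1 or Theorem 2.2, letting alternative $\langle i,j\rangle$ be the non-halting of $M^t(i,j)$ in case (a), and the $j$th closed piece of $R'_i$ in case (b). Then, for $t\in K$,

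$$R'(t,i)\iff\exists j\ \ r_{\langle i,j\rangle}(t)=\infty.$$

Let $\psi(\sigma)$ be the first coordinate of the least $k$ with $s_k(\sigma)>\mathrm{lh}(\sigma)$. There is such a $k\le\mathrm{lh}(\sigma)$, so $\psi$ is total, and it is recursive in case (a).

Given $t\in K$, let $n=\langle i,j\rangle$ be least with $r_n(t)=\infty$. It exists because the $R'_i$ cover $K$. By $(*)$, $\psi(t[m])=i$ for all $m\ge\sum_{k<n}r_k(t)$. Moreover $R'(t,i)$, and hence $R(t,i)$. ∎

In either hierarchy, a subset of $K$ is $\Delta_2$ when both it and its complement in $K$ are $\Sigma_2$.

**Corollary 4.1.a (Kelly), Detectability over $K$:** $P$ is detectable over $K$ just in case $P\cap K\in\Delta_2^{B,K}$. It is effectively detectable over $K$ just in case $P\cap K\in\Delta_2^{0,K}$.

*Proof:* Let $R$ be the graph of the characteristic function of $P$. A detector of $P$ identifies $R$, and a total identifier $\psi$ of $R$ gives the detector $\min(\psi,1)$. Every simplification agrees with $R$ on $K$, and we have $R_1=P\cap K$, $R_0=K-P$ and $R_i=\emptyset$ for $i>1$. Since a machine can branch on $i$, $R|K$ is $\Sigma_2^{0,K}$ just in case $R_0$ and $R_1$ are. Apply Theorem 4.1. ∎

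**Example (Overlapping Hypotheses):** Proposition 5.1 of [6] states (b) with $R$ itself in place of a simplification. Its sufficiency half follows from (b). So does its necessity half when any two of the $R_i$ are equal or disjoint, for then each $R_i$ is a union of sets $R'_j$.

In general, however, the simplification is needed. Let $K=\omega^\omega$, let $A\subseteq K$ be a set that is not $\Sigma_2^{B,K}$, and put

$$R(t,i)\iff t_0=i\ \text{ or }\ (t_1,t_2,\dots)\in A.$$

Repeating the first datum identifies $R$. Yet no $R_i$ is $\Sigma_2^{B,K}$, since $A$ is its preimage under the continuous map that prefixes $i+1$ to a sequence.

## 5. Sums and Earlier Constructions

The necessity arguments above are the usual reading of the definition of convergence, as in [4, 6, 9]. The passage from closed sets or machines to a refutation relation is also standard. The proofs differ at the step taken by Lemma 2.1, for which I know four earlier methods.

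**The pointer.** Kelly [6] defines an auxiliary counter by recursion on the data and says 0 when it moves. One then shows that the counter never retreats, cannot pass a true alternative, and passes every alternative if all are false. Rossegger, Slaman and Steifer give a brief version for identification in the proof of [10, Theorem 6]. The scientist $\phi_S$ is defined explicitly, so there is no evolving state to analyze.

**The least unrefuted alternative.** This descends from Gold's identification by enumeration [5]. Versions appear in [1, Lemma 7], [3, Theorem 1.2] and [10, Proposition 1]. The search needs a default value, and a cutoff if it is to be effective. One proves that its result stabilizes when some alternative is true and tends to infinity otherwise. A semi-detector in the present sense then requires a further step, such as comparing successive results. Lemma 2.1 needs neither the two limit arguments nor this conversion, because it lists the stages at which 0 is said.

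**Minimal prefixes.** Landweber [8] describes a $G_\delta$ set as the set of sequences with infinitely many prefixes in some set of words. In our terms, the usual proof says 0 whenever an alternative is refuted for the first time. That rule needs two repairs.

- The $C_n$ must be made increasing. Otherwise, take $C_0=K=\omega^\omega$ and $C_n=\{t:t_n\ne0\}$ for $n\ge1$. The rule says 0 infinitely often on the zero sequence, although the hypothesis is true.
- The refutation of $n$ must be delayed until at least stage $n$. Otherwise, take every $C_n$ empty. The rule says 0 only once, although the hypothesis is false.

Addition makes both repairs unnecessary. An infinite term makes all later sums infinite, and positive terms keep the finite sums apart.

**Coded witnesses.** This is the closest predecessor. Kreisel, Shoenfield and Wang [7] showed that the prefix $\forall\exists$ can be replaced by "for infinitely many". A familiar argument for this observes that every $n$ has a witness just in case infinitely many numbers code an initial segment $(r_0,\dots,r_k)$ of the sequence of least witnesses. I take the use of these initial segments from that argument. The simplification is that nothing has to be decoded. The scientist can read the witnesses off the data, so it is enough to assign to each segment a number that bounds its entries and grows when the segment is extended. The sum does this, and the coding of sequences drops out.

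Two other familiar ideas lie behind the lemma. The $s_k$ are the finishing times of tests run one after another, each starting afresh on the data, so $\phi_S$ can be viewed as a slowed-down pointer written in closed form. And $(*)$ is the elementary fact that a sum of discrete stopping times is a stopping time. I know of no earlier proof of the characterization by these sums, though so elementary a device may well have been noticed.

The earlier proofs are already short, and the gain claimed here is the removal of their auxiliary constructions. The sums do rely on the stage number, which is always available in Kelly's setting. I make no claim about the extensions in [2, 3] to general topological spaces.

## 6. Conclusion

Kelly's characterization of semi-detectability rests on a fact about series whose terms are positive integers or $\infty$: there are finitely many finite partial sums exactly when some term is infinite. Applied to refutation times, this gives one explicit scientist for the Borel and the arithmetic cases, over any set of data presentations. The same partial sums also give the identifiers and the detectors.
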